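\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}{\mathcal{IP}}
\newcommand{\lp}{\mathcal{LP}}
\newcommand{\gb}{\mathcal{G}^{B}}
\newcommand{\ifr}[1]{\mathit{IFR}(#1,x^\circ)}
\newcommand{\inv}[1]{\mathit{Inv}(#1,x^\circ)}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{When the Gomory Corner Relaxation Solves Every\\ Forward and Inverse Integer Program}
\author{Claude}
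\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We characterize the integer matrices for which the Gomory corner relaxation (GCR) at every optimal basis solves every feasible integer program (IP). For these matrices, inverse GCRs solve the inverse IP with no assumption on the right-hand side. A normal matrix has this property if and only if none of its circuits has both an entry at least $2$ and an entry at most $-2$. When the feasible regions are bounded, we show that the property forces every corner polyhedron to be a scaled contrapolymatroid. The forward and inverse IPs are then solvable in polynomial time, and each inverse GCR is a linear program with quadratically many constraints, however large the determinants are. Without boundedness, the forward IP is NP-hard and the inverse IP is coNP-hard.
\end{abstract}

\section{Introduction}

An \emph{inverse integer program} asks for the smallest change to the objective of an integer program (IP) that makes a prescribed feasible point optimal. Even deciding whether any change is needed is coNP-hard; Bulut and Ralphs \cite{BR} analyzed the complexity of such problems. One can obtain upper bounds by making the point optimal for a relaxation instead.

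Lyu, Nosrat, and Schaefer \cite{LNS} applied this idea to the Gomory corner relaxation (GCR), which keeps integrality and drops the sign constraints on the variables of a basis \cite{Gomory}. They showed that the best inverse GCR over the feasible bases gives a bound no weaker than that of the inverse linear program (LP). They wrote each inverse GCR as an LP whose size grows linearly with the determinant of the basis. They also showed that their bound is exact under Gomory's condition that the right-hand side lies deep inside the cone of the optimal basis. In an inverse problem the objective varies, so this condition is needed at every feasible basis, and the required depth grows with the determinants.

We ask for which constraint matrices the condition on the right-hand side can be removed altogether, and we call these matrices \emph{corner-exact}. For the LP relaxation, the classical result of this kind is the theorem of Hoffman and Kruskal \cite{HK}. In the form given by Veinott and Dantzig \cite{VD}, it says that the vertices are integral for all integer right-hand sides exactly when the matrix is unimodular. We are not aware of a corresponding theorem for the GCR.

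The closest work is that of Ho\c{s}ten and Thomas \cite{HT}. For one fixed generic objective, they used the standard pairs of an initial ideal to characterize when every feasible IP is solved by the GCR of some dual feasible basis. They noted that unimodular matrices have this property for all generic objectives, and they verified it by computation for a nonunimodular $7\times 12$ matrix. They did not describe the matrices that work for all objectives. Two other lines of algebraic work are related to our answer. Sturmfels \cite{Sturmfels} stated a circuit criterion for every set of columns of a matrix to be normal. Garc\'ia-Marco et al.\ \cite{GGOT} studied the one-row matrices whose initial ideals are all complete intersections, where divisibility conditions similar to ours appear.

Exactness of the GCR does not by itself give an efficient algorithm, because the GCR is NP-hard \cite{Letchford}. Polynomial algorithms for IPs are known for unimodular matrices, for bimodular matrices \cite{AWZ}, and for knapsacks with divisible coefficients \cite{Marcotte, PW}. The class we solve contains the bounded unimodular IPs and the divisible equality knapsacks. It allows arbitrarily many rows together with exponentially large determinants.

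Our contributions are the following.
\begin{itemize}
\item In \S\ref{sec:walls}, we characterize the corner-exact matrices by divisibility conditions on the two sides of each hyperplane spanned by columns (Theorem \ref{thm:main}).
\item In \S\ref{sec:normal}, we reduce the characterization to a condition on circuits when the matrix is normal.
\item In \S\ref{sec:greedy}, we prove that a greedy rule solves every GCR of a corner-exact matrix with bounded feasible regions.
\item In \S\ref{sec:lp}, we formulate the inverse GCR of such an $m\times n$ matrix at a basis $B$ with at most $(n-m)^2$ constraints. The formulation in \cite{LNS} has $2+(n-m)|\det A_B|$.
\item In \S\ref{sec:poly}, we solve the forward and inverse IPs of these matrices in polynomial time. In \S\ref{sec:hard}, we show that boundedness cannot be dropped unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

\section{Exactness of the Gomory Corner Relaxation}

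\subsection{Defining Corner-Exact Matrices}

Fix $A\in\Z^{m\times n}$ of rank $m$, with columns $a_1,\dots,a_n$. For $b\in\Z^m$ and $c\in\R^n$, let $\ip$ be the problem
\[
z(\ip):=\min\{c\tr x \mid Ax=b,\ x\in\Z^n_+\},
\]
and let $\lp$ be its LP relaxation. A \emph{basis} is a set $B\subseteq[n]$ for which $A_B$ is square and nonsingular. Given $B$, put $N:=[n]\setminus B$ and $T:=A_B^{-1}A_N$, and index the rows $T_i$ of $T$ by $i\in B$. The reduced costs are $\bar c_N:=c_N-T\tr c_B$. The basis is \emph{feasible} if $A_B^{-1}b\ge\zero$, and \emph{optimal} if also $\bar c_N\ge\zero$. Let $\mathcal B$ be the set of feasible bases. The GCR $\gb$ is $\ip$ without the constraints $x_B\ge\zero$.

We say that $A$ is \emph{corner-exact} if $z(\ip)=z(\gb)$ for all $b$, $c$, and $B$ such that $\ip$ is feasible and $B$ is optimal.

Following \cite{LNS}, for a problem $\mathcal P$ with feasible solution $x^\circ$, let $\ifr{\mathcal P}$ be the set of objectives $d\in\R^n$ that make $x^\circ$ optimal for $\mathcal P$. The inverse problem $\inv{\mathcal P}$ minimizes $\lVert d-c\rVert$ over this set. We use the standard fact that the integer hull of a feasible IP is a polyhedron with the same recession cone as its LP relaxation \cite{Schrijver}.

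\begin{proposition}\label{prop:inverse}
The matrix $A$ is corner-exact if and only if
\begin{equation}\label{eq:inverse}
\ifr{\gb}=\{d\in\ifr{\ip}\mid \bar d_N\ge\zero\}
\end{equation}
for every $b$, every feasible solution $x^\circ$ for $\ip$, and every $B\in\mathcal B$. In this case,
\[
\ifr{\ip}=\bigcup_{B\in\mathcal B}\ifr{\gb}
\quad\text{and}\quad
z(\inv{\ip})=\min_{B\in\mathcal B}z(\inv{\gb}).
\]
\end{proposition}
\begin{proof}
The inclusion $\subseteq$ in \eqref{eq:inverse} always holds, because $\gb$ relaxes $\ip$ and a negative reduced cost makes $\gb$ unbounded \cite[Proposition 1]{LNS}. If $d$ belongs to the right-hand set, then $B$ is optimal for $d$, so corner-exactness gives the other inclusion. Conversely, suppose $\ip$ is feasible and $B$ is optimal. Then $\ip$ has an optimal solution $x^\circ$, and \eqref{eq:inverse} gives $z(\gb)=c\tr x^\circ=z(\ip)$. Finally, every $d\in\ifr{\ip}$ gives a bounded LP, which has an optimal basis. This proves the last two identities.
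\end{proof}

\subsection{Row-by-Row Reformulation of Corner-Exactness}\label{sec:rows}

For $S\subseteq[n]$, let $\Gamma_S$ be the quotient of $\Z^m$ by the lattice generated by the columns indexed by $S$. For a basis $B$, the group $\Gamma_B$ is finite. Let $g_j$ be the class of $a_j$ in $\Gamma_B$, let $q_j$ be its order, and let $[b]$ be the class of $b$. Write $g(u):=\sum_{j\in N}u_jg_j$ for $u\in\Z^N$, and write $\gen{g_K}$ for the subgroup generated by $\{g_k\mid k\in K\}$. We have $g(u)=g(u')$ exactly when $T(u-u')$ is integral. Up to a constant in the objective, $\gb$ is the group problem
\begin{equation}\label{eq:group}
\min\{\bar c_N\tr u\mid g(u)=[b],\ u\in\Z^N_+\},
\end{equation}
where $u$ \emph{extends} to the solution $x_N=u$, $x_B=A_B^{-1}b-Tu$.

Call $u\in\Z^N_+$ \emph{extreme} for $B$ if it is a vertex of the corner polyhedron $\operatorname{conv}\{u'\in\Z_+^N\mid g(u')=g(u)\}$. The following facts go back to Gomory.

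\begin{lemma}\label{lem:gomory}{\normalfont\textbf{\cite{Gomory}}}
Let $B$ be a basis.
\begin{enumerate}
\item[(i)] A vector is extreme if and only if it is the unique minimizer of some positive cost in its corner polyhedron. Every nonnegative cost is minimized at an extreme vector.
\item[(ii)] If $u$ is extreme, then no nonzero integer vector $u'$ with $\zero\le u'\le u$ has $g(u')=0$.
\item[(iii)] For $K\subseteq N$, every element of $\gen{g_K}$ equals $g(u)$ for an extreme $u$ supported in $K$. In particular, $te_j$ is extreme for all integers $0\le t<q_j$.
\end{enumerate}
\end{lemma}

Indeed, (i) holds because the recession cone is $\R^N_+$. In (ii), $u$ would be the midpoint of $u+u'$ and $u-u'$. For (iii), take a vertex of the face on which the coordinates outside $K$ vanish.

We also need a normal form. Suppose $K\subseteq N$ is linearly ordered. For $j\in K$, let $\rho_j$ be the least positive integer such that $\rho_jg_j$ lies in the subgroup generated by the earlier members of $K$. Working from the last index to the first shows that every element of $\gen{g_K}$ has exactly one representation $\sum_{j\in K}u_jg_j$ with integers $0\le u_j<\rho_j$. We call $u$ the \emph{digit vector} of the element. It is the lexicographically smallest nonnegative representation when coordinates are compared from last to first, so it is extreme.

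\begin{lemma}\label{lem:rows}
The matrix $A$ is corner-exact if and only if the following hold for every basis $B$, every $i\in B$, and every extreme $u$.
\begin{enumerate}
\item[(R1)] If $T_i$ has a negative entry, then $T_iu<1$.
\item[(R2)] If $T_i\ge\zero$, then $T_iu\le T_iu'$ for all $u'\in\Z^N_+$ with $g(u')=g(u)$.
\end{enumerate}
Under these conditions, if $\ip$ is feasible and $B\in\mathcal B$, then every extreme $u$ with $g(u)=[b]$ extends to a feasible solution for $\ip$.
\end{lemma}
\begin{proof}
Assume (R1) and (R2). Let $B\in\mathcal B$, let $x'$ be feasible for $\ip$, and let $x$ extend an extreme $u$ with $g(u)=[b]$. For $i\in B$, we have $x_i>-1$ in case (R1) and $x_i\ge x_i'\ge0$ in case (R2). Since $x$ is integral, $x\ge\zero$. This proves the last assertion, and Lemma \ref{lem:gomory}(i) then shows that $A$ is corner-exact.

Now suppose a condition fails for $B,i,u$. Then there is $u'\in\Z^N_+$ with
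\[
g(u')=g(u),\qquad T_i(u-u')\ge1,\qquad T_iu\ge1.
\]
For (R1), take $u'=u+q_ke_k$ with $T_{ik}<0$. For (R2), take a violating $u'$ and use the integrality of $T_i(u-u')$ and $T_iu'\ge0$. Define $x$ by $x_N=u$, $x_i=-1$, and $x_l=M$ for $l\in B\setminus\{i\}$, and put $b:=Ax$. For a large integer $M$, both $A_B^{-1}b=x_B+Tu$ and $x_B+T(u-u')$ are nonnegative. Thus $B$ is feasible, and $u'$ extends to a feasible solution for $\ip$. Choose $c_B=\zero$ and $c_N>\zero$ so that $u$ is the unique optimum of \eqref{eq:group}. Then $B$ is optimal, but the only optimal solution for $\gb$ has $x_i=-1$. As $\ip$ attains its optimum, $z(\ip)>z(\gb)$.
\end{proof}

\section{Characterization of Corner-Exact Matrices}

\subsection{Divisibility Conditions at the Walls}\label{sec:walls}

A \emph{wall} is a set $S\subseteq[n]$ indexing $m-1$ linearly independent columns. These columns span a hyperplane. The two \emph{sides} of $S$ are the index sets of the columns in the two open half-spaces. The wall is \emph{inner} if both sides are nonempty, and \emph{outer} otherwise. Let $\gamma_j$ be the class of $a_j$ in $\Gamma_S$.

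A side $J$ is a \emph{chain} if, for all $j,k\in J$, one of $\gamma_j,\gamma_k$ is an integer multiple of the other. It is \emph{treelike} if, for every $j\in J$ and every nonempty $K\subseteq J\setminus\{j\}$, each multiple of $\gamma_j$ in $\gen{\gamma_K}$ already lies in $\gen{\gamma_k}$ for a single $k\in K$. A chain is treelike, because $\gen{\gamma_K}$ is then generated by one of the $\gamma_k$.

\begin{theorem}\label{thm:main}
The matrix $A$ is corner-exact if and only if
\begin{enumerate}
\item[(a)] both sides of every inner wall are chains, and
\item[(b)] the nonempty side $J$ of every outer wall is treelike and satisfies $\gen{\gamma_J}\cap\gen{\gamma_{[n]\setminus J}}=\{0\}$.
\end{enumerate}
\end{theorem}

We prove the theorem one side at a time. Given a nonempty side $J$ of a wall $S$, choose a linear function $h$ that vanishes on the columns of $S$ and has $h_j:=h(a_j)>0$ for $j\in J$. It induces a homomorphism on $\Gamma_S$, which we call the \emph{height}. For each $i\in J$, the set $B=S\cup\{i\}$ is a basis with
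\[
\Gamma_B=\Gamma_S/\gen{\gamma_i}\qquad\text{and}\qquad T_{ij}=h_j/h_i\quad(j\in N).
\]
Every pair $(B,i)$ with $i\in B$ arises in this way, and $T_i$ has a negative entry exactly when $S$ is inner.

\begin{lemma}\label{lem:chain}
Let $J$ be a side of an inner or outer wall $S$.
\begin{enumerate}
\item[(i)] Suppose $J$ is a chain, $i\in J$, and $B=S\cup\{i\}$. If $u\in\Z^N_+$ and $T_iu\ge1$, then some nonzero integer vector $u'$ supported in $J$ satisfies $\zero\le u'\le u$ and $g(u')=0$.
\item[(ii)] The side $J$ is a chain if and only if $T_iu<1$ for all $i\in J$ and all $u$ that are extreme for $S\cup\{i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In a chain, $\gamma_k$ is a positive multiple of $\gamma_j$ whenever $h_j\le h_k$. If some $k\in J\cap\supp u$ has $h_k\ge h_i$, take $u'=e_k$. Otherwise, list $u_k$ copies of each $k\in J\cap N$ in order of nonincreasing height. The heights in the list sum to at least $h_i$. Each of them divides $h_i$ and all the preceding heights, so the partial sums cannot jump over $h_i$. Hence some initial segment has total height $h_i$. The height is injective on the cyclic group $\gen{\gamma_J}$, so this segment sums to $\gamma_i$. Its multiplicities give $u'$.

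(ii) For a chain, the inequality follows from (i) and Lemma \ref{lem:gomory}(ii). Conversely, take distinct $i,k\in J$ with $h_i\le h_k$. At the basis $S\cup\{i\}$ we have $T_ie_k\ge1$, so $e_k$ is not extreme. Lemma \ref{lem:gomory}(iii) gives $q_k=1$, which means $\gamma_k\in\gen{\gamma_i}$.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $J$ be the nonempty side of an outer wall $S$. Then {\normalfont(R2)} holds in row $i$ of the basis $S\cup\{i\}$, for every $i\in J$ and every extreme vector, if and only if $J$ satisfies condition {\normalfont(b)} of Theorem \ref{thm:main}.
\end{lemma}
\begin{proof}
First assume (R2). Let $\gamma\in\gen{\gamma_J}\cap\gen{\gamma_{[n]\setminus J}}$, and fix $i\in J$ and $B=S\cup\{i\}$. By Lemma \ref{lem:gomory}(iii), the image of $\gamma$ in $\Gamma_B$ is represented by an extreme $u$ supported in $J\setminus\{i\}$ and by some $u'\ge\zero$ supported outside $J$. Then $T_iu\le T_iu'=0$, so $u=\zero$. Thus $\gamma$ is a multiple of $\gamma_i$ of height zero, and $\gamma=0$.

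To show that $J$ is treelike, take $j\in J$ and a nonempty $K\subseteq J\setminus\{j\}$. Let $\rho$ be the least positive integer with $\rho\gamma_j\in\gen{\gamma_K}$; it exists because the groups $\Gamma_{S\cup\{k\}}$ are finite. It suffices to find $k\in K$ with $\rho\gamma_j\in\gen{\gamma_k}$. Suppose there is none. At each basis $S\cup\{k\}$ with $k\in K$, the order $q_j$ is then a proper multiple of $\rho$, so $\rho e_j$ is extreme for all these bases.

Fix $i\in K$. At the basis $S\cup\{i\}$, there is an extreme $u$ supported in $K\setminus\{i\}$ with $g(u)=\rho g_j$. Applying (R2) to both $u$ and $\rho e_j$ gives $T_iu=T_i(\rho e_j)$. Hence $\rho\gamma_j-\sum_ku_k\gamma_k$ is a multiple of $\gamma_i$ of height zero, so
\[
\rho\gamma_j=\sum_{k\in K\setminus\{i\}}u_k\gamma_k .
\]
Now choose $k$ with $u_k>0$ and pass to the basis $S\cup\{k\}$. There, $u-u_ke_k$ represents the same group element as the extreme vector $\rho e_j$, and it has a smaller value in row $k$. This contradicts (R2).

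Conversely, assume (b). Fix $i\in J$, and put $B=S\cup\{i\}$ and $K=J\setminus\{i\}$. Let $u$ be the unique minimizer of a cost $c_N>\zero$ in its corner polyhedron, and let $u'\in\Z_+^N$ satisfy $g(u')=g(u)$. By the intersection condition in (b), the restrictions of $u$ and $u'$ to $K$ represent the same element $\eta\in\Gamma_B$.

Put $c_i:=0$ and order $J$ by nondecreasing $c_j/h_j$, so that $i$ comes first. Let $\rho_j$, $j\in K$, be the numbers defined by the induced order on $K$. Since $J$ is treelike, for each $j\in K$ there is an earlier $k\in J$ with $\rho_j\gamma_j=t\gamma_k$, where $t=\rho_jh_j/h_k$ is a positive integer. If $w\in\Z^N_+$ has $w_j\ge\rho_j$, subtract $\rho_j$ from $w_j$ and, unless $k=i$, add $t$ to $w_k$. This exchange preserves the element represented by the restriction to $K$. It does not increase $T_iw$, and it changes the cost by $\rho_jh_j(c_k/h_k-c_j/h_j)\le0$.

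Each exchange decreases $w$ lexicographically, so repeated exchanges terminate, and the restriction to $K$ is then a digit vector. No exchange applies to $u$, because $u$ is the unique minimizer. Thus $u$ restricts to the digit vector of $\eta$, and exchanges lead from $u'$ to a vector that agrees with $u$ on $K$. Since $T_i$ vanishes outside $K$, we obtain $T_iu\le T_iu'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:chain}(ii), condition (a) is equivalent to (R1) in all rows. By Lemma \ref{lem:outer}, condition (b) is equivalent to (R2) in all rows. Lemma \ref{lem:rows} completes the proof.
\end{proof}

\begin{example}\label{ex:first}
The running example in \cite{LNS} has the matrix
\[
A=\begin{pmatrix}1&0&2&4\\0&1&4&4\end{pmatrix}.
\]
The inner wall $S=\{4\}$ has the side $\{2,3\}$, with heights $1$ and $2$. This side is not a chain, since $a_3-2a_2=(2,2)\tr$ is not an integer multiple of $a_4$. Therefore $A$ is not corner-exact. For instance, $b=(2,3)\tr$ and $c=(1,0,1,0)\tr$ make $B=\{2,4\}$ optimal, with $z(\gb)=1$ and $z(\ip)=2$.

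For a single positive row, the only wall is $\varnothing$, and $\Gamma_\varnothing=\Z$. The row $(1,2,3)$ is not treelike, since $1=3-2$. The row $(6,10,15)$ is treelike but is not a chain, and $(1,2,4,\dots,2^k)$ is a chain. The last two rows are therefore corner-exact.
\end{example}

\subsection{Circuit Criterion for Normal Matrices}\label{sec:normal}

The matrix $A$ is \emph{normal} if $A\R^n_+\cap A\Z^n=A\Z^n_+$. Equivalently, $\ip$ is feasible whenever the GCR of a feasible basis is feasible. Thus $A$ is both normal and corner-exact precisely when the GCR at an optimal basis always gives the right answer about feasibility as well as the optimal value. A \emph{circuit} is a nonzero integer vector in $\ker A$ with minimal support and coprime entries.

\begin{corollary}\label{cor:circuits}
The following are equivalent.
\begin{enumerate}
\item[(i)] The matrix $A$ is normal and corner-exact.
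\item[(ii)] Every side of every wall is a chain.
\item[(iii)] No circuit of $A$ has both an entry at least $2$ and an entry at most $-2$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma \ref{lem:chain}(ii), statement (ii) says that $T_iu<1$ for all bases, rows, and extreme vectors. If this holds, $b\in A\Z^n$, and $B\in\mathcal B$, then extreme vectors representing $[b]$ exist, and all of them extend to nonnegative solutions. This gives (i). If instead $T_iu\ge1$ for an extreme $u$, construct $b$ and $c$ as in the proof of Lemma \ref{lem:rows}. Then $b\in A\R^n_+\cap A\Z^n$, and either $\ip$ is infeasible or $z(\ip)>z(\gb)$. Hence (i) fails.

Let $j\ne k$ lie on the same side of a wall $S$. Then $S\cup\{j,k\}$ supports a unique circuit $y$ with $y_j>0>y_k$. We have $\gamma_j\in\gen{\gamma_k}$ exactly when $y_j=1$, and $\gamma_k\in\gen{\gamma_j}$ exactly when $y_k=-1$. Thus (iii) implies (ii). Conversely, suppose a circuit $y$ has $y_j\ge2$ and $y_k\le-2$. Extend $\supp y\setminus\{j\}$ to a basis $B$. Then $j$ and $k$ lie on one side of $B\setminus\{k\}$, and that side is not a chain.
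\end{proof}

Condition (iii) is the criterion for \emph{hereditary normality} in \cite[Theorem 3.8]{Sturmfels}, that is, for every set of columns to be normal. For comparison, all nonzero entries in the circuits of a unimodular matrix are $\pm1$. Passing from the LP relaxation to the GCR frees the entries of one sign in each circuit.

\begin{example}\label{ex:bundles}
Consider items that are sold in nested bundles. Take a rooted forest with one row for each leaf and one column for each node. A leaf $v$ has $a_v=e_v$. Any other node has $a_v=\sum_w\mu_wa_w$, where $w$ ranges over its children and the $\mu_w$ are arbitrary positive integers.

Let $y$ be a circuit, and choose $v\in\supp y$ with no proper ancestor in $\supp y$. The row of each leaf below $v$ shows that the path from $v$ to that leaf meets $\supp y$ again. Expanding $a_v$ down to the first such nodes writes it as a positive integer combination of other columns in $\supp y$. By minimality, this relation is $\pm y$. Hence (iii) holds and $A$ is corner-exact. A single path gives a divisible knapsack.
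\end{example}

\section{Solving the Forward and Inverse Problems}

We call $A$ \emph{pointed} if $Ax=\zero$ and $x\ge\zero$ imply $x=\zero$. This holds exactly when the feasible region of $\lp$ is bounded for every $b$.

\subsection{Greedy Solution of the Gomory Corner Relaxation}\label{sec:greedy}

Theorem \ref{thm:main} restricts each row of the tableau separately. For a pointed matrix, these restrictions control the relations in the whole group $\Gamma_B$.

\begin{lemma}\label{lem:exchange}
Let $A$ be pointed and corner-exact, and let $B$ be a basis. Take $j\in N$ and $K\subseteq N\setminus\{j\}$, and let $\rho$ be the least positive integer with $\rho g_j\in\gen{g_K}$. Then either $\rho=q_j$, or there are $k\in K$ and a positive integer $t$ such that
\[
\rho g_j=tg_k\qquad\text{and}\qquad \rho/q_j=t/q_k .
\]
\end{lemma}
\begin{proof}
The number $\rho$ divides $q_j$. Assume that $r:=q_j/\rho\ge2$. Among the vectors $u\in\Z^N_+$ supported in $K\cup\{j\}$ with $u_j=\rho$ and $g(u)=0$, choose one that is componentwise minimal. Suppose an integer vector $u'$ satisfies $\zero\le u'\le u$ and $g(u')=0$. Then $u'_j\in\{0,\rho\}$, and minimality applied to $u-u'$ or to $u'$ gives $u'\in\{\zero,u\}$.

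The integer kernel vector with $x_N=u$ and $x_B=-Tu$ is nonzero. Since $A$ is pointed, $T_iu\ge1$ for some $i\in B$. Let $J$ be the side of the wall $S=B\setminus\{i\}$ that contains $i$. There is a nonzero $u'$ as above that is supported in $J$. For an inner wall, this follows from Theorem \ref{thm:main}(a) and Lemma \ref{lem:chain}(i). For an outer wall, the intersection condition in Theorem \ref{thm:main}(b) lets us take the restriction of $u$ to $J$. Therefore $\supp u\subseteq J$. In both cases, $J$ is treelike.

In $\Gamma_S$, the element $\rho\gamma_j$ lies in the subgroup generated by $\gamma_i$ and the $\gamma_k$ with $k\in K\cap J$. It is not in $\gen{\gamma_i}$, because $\rho<q_j$. Hence $\rho\gamma_j=t\gamma_k$ for some $k\in K\cap J$, where $t=\rho h_j/h_k>0$. The element $tg_k=\rho g_j$ of $\Gamma_B$ has order $r$. Consequently, $r$ divides $q_k$ and $q_k\le rt$.

The cyclic group $\gen{g_k}$ has only one subgroup of order $r$, so $(q_k/r)g_k$ is a nonzero element of $\gen{tg_k}\subseteq\gen{g_j}$. Thus $(q_k/r)\gamma_k$ lies in $\gen{\gamma_i,\gamma_j}$ but not in $\gen{\gamma_i}$. Using again that $J$ is treelike, we get $(q_k/r)\gamma_k=s\gamma_j$ for a positive integer $s$. The definition of $\rho$ gives $s\ge\rho$. Comparing heights,
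\[
(q_k/r)h_k=sh_j\ge\rho h_j=th_k .
\]
Therefore $q_k=rt$, and $t/q_k=1/r=\rho/q_j$.
\end{proof}

The exchange in Lemma \ref{lem:exchange} preserves $\sum_ju_j/q_j$, which is known in zero-sum theory as the cross number \cite{GH}. For $X\subseteq N$, define
\[
\sigma_u(X):=\sum_{j\in X}u_j/q_j,\qquad
f(X):=\min\{\sigma_u(X)\mid g(u)=[b],\ u\in\Z^N_+\}.
\]

\begin{theorem}\label{thm:greedy}
Let $A$ be pointed and corner-exact, let $B$ be a basis, and let $b\in A\Z^n$.
\begin{enumerate}
\item[(i)] Suppose $\bar c_N\ge\zero$. For any ordering of $N$ in which $\pi_j:=q_j\bar c_j$ is nondecreasing, the digit vector of $[b]$ is optimal for \eqref{eq:group}.
\item[(ii)] The function $f$ is supermodular, and the corner polyhedron of $[b]$ is the scaled contrapolymatroid
$\{u\in\R^N\mid \sigma_u(X)\ge f(X)\text{ for all }X\subseteq N\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $u$ be feasible for \eqref{eq:group}, and suppose $u_j\ge\rho_j$. Apply Lemma \ref{lem:exchange} with $K$ the set of predecessors of $j$. If $\rho_j=q_j$, subtract $q_j$ from $u_j$, which changes the cost by $-\pi_j\le0$. Otherwise, subtract $\rho_j$ from $u_j$ and add $t$ to $u_k$, which changes the cost by $(\pi_k-\pi_j)\rho_j/q_j\le0$. Both steps preserve feasibility and decrease $u$ lexicographically. Repeating them leads to the digit vector, which therefore costs no more than $u$.

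(ii) We use the standard argument relating greedy algorithms to polymatroids \cite{Edmonds}. Fix an ordering of $N$. Taking $\pi$ in (i) to be an indicator vector shows that the digit vector $u^*$ satisfies $\sigma_{u^*}(X)=f(X)$ for every final segment $X$. Given $X,Y\subseteq N$, choose an ordering in which $X\cap Y$ and $X\cup Y$ are final segments. Then
\[
f(X\cap Y)+f(X\cup Y)=\sigma_{u^*}(X)+\sigma_{u^*}(Y)\ge f(X)+f(Y).
\]
Next, for $\pi\ge\zero$ and $\theta\ge0$, put $X_\theta:=\{j\in N\mid\pi_j>\theta\}$. Every $u$ in the stated polyhedron satisfies
\begin{equation}\label{eq:layers}
\sum_{j\in N}\pi_ju_j/q_j=\int_0^\infty\sigma_u(X_\theta)\,d\theta\ \ge\ \int_0^\infty f(X_\theta)\,d\theta .
\end{equation}
Equality holds for the digit vector of an ordering by $\pi$. The stated polyhedron contains the corner polyhedron, so the two have the same minimum for every nonnegative cost. Both have recession cone $\R^N_+$, so they coincide.
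\end{proof}

Digit vectors can be computed in polynomial time using Hermite normal forms \cite{Schrijver}. The order $q_j$ is the least common denominator of column $j$ of $T$, and each $\rho_j$ is a ratio of two lattice determinants. To find the last digit, solve $Ax=b$ in integers and reduce the last nonbasic coordinate $x_j$ modulo $\rho_j$. Then subtract its contribution from $b$, delete that column, and repeat. In particular, $f$ can be evaluated in polynomial time.

\subsection{LP Formulation for the Inverse Gomory Corner Relaxation}\label{sec:lp}

Let $A$ be pointed and corner-exact, and let $x^\circ$ be feasible for $\gb$. Call $X\subseteq N$ \emph{tight} if $\sigma_{x_N^\circ}(X)=f(X)$. The function $\sigma_{x_N^\circ}-f$ is nonnegative and submodular, so unions and intersections of tight sets are tight. Let $U$ be the union of all tight sets. For $j\in U$, let $D_j$ be the smallest tight set containing $j$. These sets are the analogue of the partial order that Bixby et al.\ \cite{BCT} attached to a vertex of a polymatroid.

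\begin{theorem}\label{thm:lp}
The region $\ifr{\gb}$ consists of the vectors $d\in\R^n$ that satisfy
\begin{subequations}\label{eq:lp}
\begin{alignat}{2}
\bar d_j&=0, &\qquad&\forall j\in N\setminus U,\\
\bar d_j&\ge0, &&\forall j\in U,\\
q_j\bar d_j&\le q_k\bar d_k, &&\forall j\in U,\ \forall k\in D_j\setminus\{j\}.
\end{alignat}
\end{subequations}
This system has at most $(n-m)^2$ constraints and can be constructed in polynomial time.
\end{theorem}
\begin{proof}
Membership in either set requires $\bar d_N\ge\zero$. Put $\pi_j=q_j\bar d_j$. Each set $X_\theta$ occurs on an interval of positive length, so by \eqref{eq:layers}, $x^\circ$ is optimal if and only if every $X_\theta$ with $\theta\ge0$ is tight. A set $X$ is tight if and only if $X\subseteq U$ and $D_j\subseteq X$ for all $j\in X$. Imposing this on every $X_\theta$ gives \eqref{eq:lp}.

Each $j\in N$ contributes at most $n-m$ constraints. To determine $U$ and the $D_j$, we must decide whether some tight set contains $j$, and whether some tight set contains $j$ but not $k$. Each test is a minimization of the submodular function $\sigma_{x_N^\circ}-f$, which takes polynomial time \cite{GLS}.
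\end{proof}

Substituting $d=c+\delta^+-\delta^-$ with $\delta^+,\delta^-\in\R^n_+$ turns $\inv{\gb}$ under the $L_1$ norm into an LP with $2n$ nonnegative variables and the constraints \eqref{eq:lp}. The $L_\infty$ norm needs one more variable and $n$ more constraints.

\medskip
\noindent\textbf{Example \ref{ex:first} Revisited.} Index the row $(1,2,\dots,2^k)$ by $0,\dots,k$. Let $B=\{k\}$, and let $x^\circ$ be the all-ones vector. Then $\ifr{\gb}$ is given by $\bar d_{k-1}\ge0$ and $\bar d_j\le2\bar d_{j-1}$ for $1\le j<k$. The latter inequalities are necessary because one unit of column $j$ can be replaced by two units of column $j-1$. Together, these $k$ inequalities are sufficient by Theorem \ref{thm:greedy}(i). The shortest path formulation in \cite{LNS} has $2+k2^k$ constraints on this instance.

\subsection{Polynomial Algorithms for the Forward and Inverse IP}\label{sec:poly}

\begin{theorem}\label{thm:poly}
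There are polynomial-time algorithms that, given a pointed corner-exact matrix $A$, an integer vector $b$, and a rational vector $c$,
\begin{enumerate}
\item[(i)] solve $\ip$ or determine that it is infeasible, and
\item[(ii)] given also a feasible solution $x^\circ$, solve $\inv{\ip}$ under the $L_1$ or $L_\infty$ norm and find a basis $B\in\mathcal B$ with $z(\inv{\gb})=z(\inv{\ip})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\lp$ is infeasible or $b\notin A\Z^n$, then $\ip$ is infeasible. Otherwise, compute an optimal basis $B$ \cite{Megiddo}, sort $N$ by $q_j\bar c_j$, and extend the digit vector of $[b]$ to a solution $x$ for $\gb$. By Theorem \ref{thm:greedy}, $x$ is optimal for $\gb$, so it is optimal for $\ip$ if $x\ge\zero$. The digit vector is extreme, so if $x$ has a negative entry, then $\ip$ is infeasible by Lemma \ref{lem:rows}.

(ii) We use the reduction of Ahuja and Orlin \cite{AO}. The cone $\ifr{\ip}$ is defined by the inequalities $d\tr(x-x^\circ)\ge0$, where $x$ ranges over the feasible solutions for $\ip$. These have polynomial encoding length because the feasible region is bounded. Part (i), run with the objective $d$, finds a violated inequality if one exists. The ellipsoid method \cite{GLS} therefore finds an optimal $d^*$ in polynomial time. Let $B$ be any optimal basis for the objective $d^*$. By Proposition \ref{prop:inverse}, $d^*\in\ifr{\gb}\subseteq\ifr{\ip}$, so the two inverse problems have the same value.
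\end{proof}

The forward algorithm solves only one LP, and neither algorithm enumerates $\mathcal B$.

\begin{remark}
The forward algorithm can be tried on any pointed matrix. The proof of Theorem \ref{thm:greedy}(i) uses the conclusion of Lemma \ref{lem:exchange} only once for each $j\in N$, and these conclusions can be tested in polynomial time. If they hold and $x\ge\zero$, then $x$ is optimal for $\ip$. If one of them fails, then $A$ is not corner-exact.
\end{remark}

\subsection{Hardness for Unbounded Feasible Regions}\label{sec:hard}

The next reduction encodes a set of vertices in the residues of one integer, in the manner of Stockmeyer and Meyer \cite{SM}. Eisenbrand and Rothvo\ss{} \cite{ER} proved hardness for the similarly structured mixing sets.

\begin{theorem}\label{thm:hard}
For normal corner-exact matrices that need not be pointed, solving $\ip$ is NP-hard, and deciding whether $z(\inv{\ip})=0$ is coNP-hard. Both statements hold even when the entries of $A$ and $b$ are bounded in absolute value by $m$.
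\end{theorem}
\begin{proof}
Consider systems in nonnegative integer variables $t,u_l,w_l$ of the form
\begin{equation}\label{eq:hard}
u_l+r_lw_l-t=b_l,\qquad l\in[m],
\end{equation}
where $0\le b_l<r_l$. A circuit with $t=0$ is $\pm(r_l,-1)$ on one pair $(u_l,w_l)$. A circuit with $t>0$ cannot use both variables of a pair, so it is nonnegative. By Corollary \ref{cor:circuits}, the matrix of \eqref{eq:hard} is normal and corner-exact.

Given a graph with vertex set $V$, assign the first $|V|$ primes $p_v$ to its vertices. For $t\in\Z_+$, put $C(t):=\{v\in V\mid p_v\text{ divides }t\}$. Let $\Phi(t)$ be $|C(t)|$ plus the number of edges with no end in $C(t)$. Every subset of $V$ occurs as some $C(t)$, so $\min_t\Phi(t)$ is the minimum size of a vertex cover.

The function $\Phi$ is a sum of terms $\chi_F(t)$, where $F\subseteq\Z/r\Z$ and $\chi_F(t)$ indicates whether the residue of $t$ lies in $F$. A vertex $v$ contributes the term with $r=p_v$ and $F=\{0\}$. An edge $vv'$ contributes the term with $r=p_vp_{v'}$ and $F$ the set of units. In both cases $F=-F$.

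For each term, create $r$ rows of \eqref{eq:hard} with modulus $r$ and right-hand sides $s=0,\dots,r-1$. Give the $u$-variable of row $s$ the cost
\[
c_s:=\bigl(1+\chi_F(s+1)-\chi_F(s)\bigr)/r\ \ge0,
\]
and give $t$ and all $w$-variables the cost zero. For fixed $t$, an optimal value of this $u$-variable is $\varphi_s(t):=(t+s)\bmod r$. Reading indices modulo $r$, the difference $\varphi_{s-1}(t)-\varphi_s(t)$ equals $r-1$ if $t\equiv-s$, and equals $-1$ otherwise. Also, $\sum_s\varphi_s(t)=r(r-1)/2$. Hence
\[
\sum_{s=0}^{r-1}c_s\varphi_s(t)
=\frac{r-1}{2}+\frac1r\sum_{s\in F}\bigl(\varphi_{s-1}(t)-\varphi_s(t)\bigr)
=\chi_F(t)+\frac{r-1}{2}-\frac{|F|}{r}.
\]
The best objective value for a given $t$ is thus $\Phi(t)$ plus a known constant. The instance has polynomial size and every modulus is at most $m$. This proves that solving $\ip$ is NP-hard.

Given a vertex cover $C$, let $x^\circ$ be the optimal completion of $t=\prod_{v\in C}p_v$ described above. Then $z(\inv{\ip})=0$ if and only if $C$ is a minimum vertex cover. Deciding the latter is coNP-hard. To see this, add to any graph $k-1$ pairwise nonadjacent vertices, each adjacent to all the original vertices. The original vertices form a minimum vertex cover exactly when the original graph has no stable set of size $k$.
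\end{proof}

\section{Conclusion}

We determined the matrices for which Gomory's condition on the right-hand side is unnecessary. They are exactly the matrices for which each inverse GCR recovers every inverse-feasible objective that makes its basis optimal. The characterization consists of divisibility conditions at the walls, and for normal matrices it becomes a one-sided version of unimodularity. With bounded feasible regions, exactness also makes the GCR easy. The determinant then disappears from the number of constraints in the inverse formulation, and the forward and inverse IPs are polynomially solvable. With unbounded feasible regions, both problems remain hard.

We leave two questions open. First, a violation of Theorem \ref{thm:main} at a given wall and index set can be verified in polynomial time, so recognizing corner-exact matrices is in coNP; we do not know whether it is in P. Second, corner-exactness concerns every optimal basis. At a degenerate vertex, different optimal bases can give different GCR values, and we have not characterized the matrices for which at least one of them is always exact.

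\end{document}
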